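\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Stage}{\textsc{Stage}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_\delta}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Subgame-Perfect Correlated Equilibria of Discounted Markov Games\\ in Time Polynomial in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlated equilibria (CE) of infinite-horizon discounted Markov games that are \emph{subgame perfect}: obeying must be nearly optimal after every history, including those in which someone has deviated. Stationary equilibria have this property but are PPAD-hard to find, and the known algorithms for history-dependent equilibria of general games take time exponential in the number of agents $N$. Gan and Majumdar (2025) asked whether one such equilibrium can be computed in time polynomial in $N$. We show that it can. Our algorithm finds an $\epsilon$-perfect CE by solving $O(N^2S^3H/\epsilon)$ one-shot games, where $S$ is the number of states and $H=1/(1-\gamma)$. This gives a fully polynomial-time approximation scheme for succinct games. In turn-based games the output is a pure subgame-perfect $\epsilon$-Nash equilibrium with polynomial memory. With a simulator, the equilibrium can also be learned from polynomially many samples of each agent's own rewards. The method follows V-learning in replaying the algorithm's history backward. A stabilization step guarantees that some final segment of this history contains every punishment needed to enforce it, so that the replay can continue forever. We also prove that policies that depend only on states and public signals require $2^{\Omega(N^{1/4})}$ queries.
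\end{abstract}

\section{Introduction}\label{sec:intro}
Many applications of multi-agent reinforcement learning (MARL), such as markets, traffic networks and communication protocols, have no last step. The standard model for them is the discounted Markov game \citep{shapley}. A policy for such a system should give each agent a reason to comply at whatever point the system has reached, including after someone has failed to comply. This is the requirement of subgame perfection.

The efficient algorithms known for general-sum games do not meet this requirement. Stationary equilibria exist and are subgame perfect \citep{fink}, but even their coarse correlated version is PPAD-hard to approximate in two-player turn-based games \citep{dgz}. The usual remedy is to truncate the horizon and apply backward induction. The resulting policy is arbitrary after the cutoff, so its guarantee deteriorates as play goes on. The methods that do deliver perfection iterate over \emph{sets} of payoff vectors in $\mathbb{R}^N$, at a cost exponential in the number of agents $N$. The strongest guarantee of this kind is due to \citet{gan}. They leave open whether a single, not necessarily optimal, equilibrium can be computed in time polynomial in $N$, as it can in succinct one-shot games \citep{pr}.

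Our approach to this problem comes from the V-learning algorithm of \citet{mao}, which avoids an exponential dependence on $N$ in episodic games. There, each agent keeps one value per state and step, and the iterates are stabilized by moving them slightly toward their initial value. The equilibrium is not any one iterate. It is obtained by replaying the learning history backward, so that each strategy is followed by the earlier ones that justified it. This suggests two questions. Can the replay of a finite history remain an equilibrium forever? Can such a history be of polynomial length?

The first obstacle is that a backward replay eventually reaches the initial value estimate, which need not be the value of any policy. One could join the two ends of the history if the value estimates returned to an earlier position. However, general-sum value iteration need not converge \citep{kms,zgl}, and the pigeonhole bound on the return time is exponential in $NS$. The second obstacle appears if we enforce compliance by punishments instead. Each punishment must be an equilibrium itself, and so needs further punishments. Choosing the worst equilibrium for every agent resolves this circularity \citep{abreu88}, but that is an optimization over the same $N$-dimensional sets.

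We answer both questions positively. The observation behind our algorithm is that the value vector never has to recur. It is enough that each \emph{coordinate} of it comes back to its lowest level, and different coordinates may do so at different times. A stabilization step forces this weaker kind of recurrence after polynomially many rounds.

\textbf{Contributions.} 1) We propose Stabilized Threat Iteration, which finds an $\epsilon$-perfect CE of any discounted Markov game by solving $O(N^2S^3H/\epsilon)$ one-shot games (Theorem~\ref{thm:main}). For succinct games with efficiently computable expectations, it is deterministic and runs in time polynomial in the input length, $H$ and $1/\epsilon$ (Corollary~\ref{cor:fptas}). This settles the question of \citet{gan} for their notion of approximate equilibrium. 2) In turn-based games with any number of agents, the algorithm returns a pure subgame-perfect $\epsilon$-Nash equilibrium that needs no mediator (Corollary~\ref{cor:turn}). 3) Given only a simulator, the agents can learn an $\epsilon$-perfect CE from their own bandit feedback and one public bit per round, with sample and time complexity polynomial in all parameters (Corollary~\ref{cor:learn}). 4) We prove an exponential query lower bound for policies that depend only on the states and on public signals (Theorem~\ref{thm:lower}). This class contains all nonstationary Markov policies.

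\textbf{Outline.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the model and the solution concept. Section~\ref{sec:alg} describes the algorithm in terms of a subroutine for one-shot games. Section~\ref{sec:analysis} constructs the equilibrium and proves the upper and lower bounds. Section~\ref{sec:bandit} implements the subroutine with bandit feedback, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Related Work}\label{sec:related}
For episodic games, \citet{mao}, \citet{song} and \citet{vlearning} have shown that coarse correlated equilibria (CCE) can be learned without exponential dependence on $N$. The latter two works also treat CE. The backward replay in these works originates in the certified policies of \citet{bai}, and the stabilization used by \citet{mao} is adapted from \citet{fang}. \citet{nfce} have recently studied normal-form correlation, a different strengthening of CE, in finite-horizon games.

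For discounted games, stationary equilibria are PPAD-hard \citep{dgz,jms}, even with a single controller \citep{farina}. \citet{yorulmaz} give further hardness results, and subexponential algorithms, for independent learning. \citet{dgz} also give a polynomial algorithm for nonstationary Markov CCE through truncation. A truncated policy can be made an approximate equilibrium from every \emph{initial} state, which is weaker than the requirement studied here. \citet{zgl} have proposed periodic Markov policies, called cyclic equilibria, as a target for value iteration. Our lower bound applies to them.

History-dependent equilibria are usually computed by the set-valued dynamic programming of \citet{aps}; see \citet{murray}, \citet{macdermed} and \citet{abs}. The work closest to ours is \citet{gan}. It computes a policy that violates the incentive constraints by at most $\epsilon$ at every history, and is within $\epsilon'$ of optimal, in time polynomial in the size of the game and $(H/(\epsilon\epsilon'))^{N+1}$. For a constant discount factor and a constant number of agents acting at each state, it obtains a polynomial dependence on $N$ through an auxiliary game whose states record a window of past states. These methods solve the more demanding problem of optimizing over equilibria. We find one equilibrium, in time polynomial in $N$, $H$ and $1/\epsilon$ jointly, and all agents may act at every state.

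Several of our ingredients are classical. Using one punishment for each agent follows the simple penal codes of \citet{abreu88}. Enforcing play by the threat of minmax punishment is standard in existence proofs \citep{solan} and in algorithms \citep{littman}, although such threats need not be credible. \citet{flesch} iterate on threat levels to prove the existence of subgame-perfect $\epsilon$-equilibria, minimizing over all admissible plays at each iteration. What we add is a way to obtain credible threats without any such minimization.

\section{Preliminaries}\label{sec:prelim}
A discounted Markov game has agents $i\in[N]$, a set $\mc S$ of $S$ states, action sets $\mc A^i$ of size at most $A$, rewards $r^i:\mc S\times\mc A\to[0,1]$, a transition kernel $P:\mc S\times\mc A\to\Delta(\mc S)$, and a discount factor $\gamma\in(0,1)$. Here $\mc A=\prod_i\mc A^i$. We write $H=1/(1-\gamma)$. Inequalities and minima between vectors are taken coordinatewise, and $\widetilde O$ hides logarithmic factors.

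Play is coordinated by a mediator. At step $t$, the mediator draws a joint recommendation $a_t\in\mc A$ and privately tells $a_t^i$ to agent $i$. The agents then play some $b_t\in\mc A$, the state moves to $s_{t+1}\sim P(\cdot\mid s_t,b_t)$, and $a_t$ and $b_t$ become public. A \emph{history} is any sequence $h=(s_1,a_1,b_1,\dots,s_t)$, whether or not it has positive probability. A \emph{policy} $\sigma$ maps histories to $\Delta(\mc A)$.

Let $\Phi^i$ be a set of maps from $\mc A^i$ to itself that contains the identity. A \emph{deviation} $\rho$ of agent $i$ assigns a map $\phi\in\Phi^i$ to each history, at which the agent then plays $\phi(a^i)$. When agent $i$ uses $\rho$ and the others obey, its normalized value after a history $h$ ending at step $t$ is
\[
V^{i,\sigma,\rho}(h)=(1-\gamma)\,\ee\Big[\sum_{t'\ge t}\gamma^{t'-t}r^i(s_{t'},b_{t'})\,\Big|\,h\Big]\in[0,1].
\]
We omit $\rho$ when agent $i$ also obeys.

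\begin{definition}\label{def:perfect} (Perfect equilibrium).
Let each $\Phi^i$ consist of all maps. A policy $\sigma$ is an \emph{$\epsilon$-perfect CE} if
\[
V^{i,\sigma,\rho}(h)\le V^{i,\sigma}(h)+\epsilon
\]
for every agent $i$, deviation $\rho$ and history $h$. It is a \emph{conditional} $\epsilon$-perfect CE if the inequality also holds when both values are conditioned on any current recommendation $a^i$ of positive probability. If each $\Phi^i$ consists only of the constant maps and the identity, we speak of an \emph{$\epsilon$-perfect CCE}.
\end{definition}

Definition~1 of \citet{gan} bounds, at every history, the conditional gain from a recommendation multiplied by the probability of that recommendation. An $\epsilon$-perfect CE satisfies this condition: apply Definition~\ref{def:perfect} to the deviation that obeys forever unless the current recommendation is the given one. Their mediator may also take an action, which we can fix arbitrarily.

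To see what perfection adds, consider the one-state game in Table~\ref{tbl:pd} with $\gamma=1/2$. Suppose that the mediator recommends $(d,d)$ for $T$ steps and $(c,c)$ unconditionally afterward. At the start no agent can gain more than $2^{-T}/4$, but after step $T$ each can gain $1/4$. Truncated policies fail in the same way. In contrast, recommending $(c,c)$ until someone deviates and $(d,d)$ thereafter is $0$-perfect. A deviation yields at most $5/8<3/4$, and the punishment is itself an equilibrium.

\begin{table}[htb]
\centering
\caption{A prisoner's dilemma.}\label{tbl:pd}
\begin{tabular}{c|cc}
 & $c$ & $d$\\ \hline
$c$ & $3/4,\ 3/4$ & $0,\ 1$\\
$d$ & $1,\ 0$ & $1/4,\ 1/4$
\end{tabular}
\end{table}

Our algorithm works with one-shot games. For $f:\mc S\to[0,1]$, let
\[
Q^i[f](s,a)=(1-\gamma)r^i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)f(s').
\]
If $f\le f'+c$ for a constant $c$, then $Q^i[f]\le Q^i[f']+\gamma c$.

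\begin{definition}\label{def:stage} (Stage equilibrium).
Let $w=(w^i)_{i\in[N]}$ with $w^i:\mc S\to[0,1]$. A map $\pi:\mc S\to\Delta(\mc A)$ is a \emph{$\delta$-stage equilibrium for $w$} if, for all $i$, $s$ and $\phi\in\Phi^i$,
\[
\ee_{a\sim\pi(s)}\big[Q^i[w^i](s,(\phi(a^i),a^{-i}))-Q^i[w^i](s,a)\big]\le\delta .
\]
\end{definition}

The vector $w$ need not be the value of $\pi$. Finding a stage equilibrium therefore means solving $S$ unrelated one-shot games.

\section{The Stabilized Threat Iteration Algorithm}\label{sec:alg}
Fix $\epsilon\in(0,1)$, and set
\[
M=\lceil 5H/\epsilon\rceil,\qquad \delta=1/M,\qquad L=1+\lceil H\log M\rceil .
\]
We write $\fl{x}$ for the largest multiple of $\delta$ that is at most $x$.

The algorithm accesses the game only through a subroutine $\Stage(w)$. It returns a map $\pi:\mc S\to\Delta(\mc A)$, vectors $\hat r^i\in[0,1]^{\mc S}$, and an $S\times S$ stochastic matrix $\hat P$. The last two describe the Markov chain that $\pi$ induces. A call is \emph{accurate} if $\pi$ is a $\delta$-stage equilibrium for $w$ and
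\begin{equation}\label{eqn:accurate}
\Big|(1-\gamma)\hat r^i(s)+\gamma(\hat Pf)(s)-\ee_{a\sim\pi(s)}Q^i[f](s,a)\Big|\le\delta
\quad\text{for all } i,\ s \text{ and } f:\mc S\to[0,1].
\end{equation}

\begin{algorithm}[htb]
\textbf{Initialize:} $k\gets0$, and $v_0^i(s)\gets1$, $w_0^i(s)\gets1$ for all $i\in[N]$, $s\in\mc S$\;
\While{fewer than $NSM+1$ rest rounds have occurred}{
  $(\pi,\hat r,\hat P)\gets\Stage(w_k)$\;
  \For{$\ell\gets1$ \KwTo $L$}{
    $k\gets k+1$ and $\pi_k\gets\pi$\;
    $v_k^i\gets(1-\gamma)\hat r^i+\gamma\hat Pv_{k-1}^i$ for all $i\in[N]$\;
    \uIf{$v_k^i(s)<w_{k-1}^i(s)$ for some $(i,s)$}{
      \emph{Drop round:} $w_k\gets\min\{w_{k-1},\fl{v_k}\}$, and leave the inner loop\;}
    \uElseIf{$\ell=L$}{
      \emph{Rest round:} $w_k\gets\min\{w_{k-1}+\delta,\fl{v_k}\}$\;}
    \Else{$w_k\gets w_{k-1}$\;}
  }
}
\caption{Stabilized Threat Iteration}\label{alg:main}
\end{algorithm}

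In Algorithm~\ref{alg:main}, each agent keeps two numbers per state. The \emph{value} $v_k^i(s)$ estimates its payoff from playing $\pi_k,\pi_{k-1},\dots$ in this order. The \emph{threat level} $w_k^i(s)$ is the payoff it should expect if it deviates and the game then moves to $s$. Strategies are computed from the threat levels, which are always kept below the values. If the threats can be carried out, an agent therefore gets about its threat level by deviating and at least its threat level by obeying.

We call an iteration of the outer loop a \emph{phase} and an iteration of the inner loop a \emph{round}. Within a phase, one stage equilibrium is evaluated repeatedly. If some value falls below its threat level, we have found a harsher punishment, and the level is lowered. If this does not happen for $L$ rounds, the values have converged above the threat levels. The stage equilibrium can then be played forever, so a backward replay can come to rest at this round.

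A rest round also performs the stabilization: every threat level moves one grid step back toward its initial value $1$, as far as the current value permits. \citet{mao} pull the policy toward its initial value to limit the influence of old losses. We pull the threat levels to limit the influence of old punishments. Without this step, a level could depend permanently on an early round whose replay runs into the fictitious value $v_0$. With it, a level stays low only if later rounds keep attaining it.

\section{Theoretical Analyses}\label{sec:analysis}
We first bound the length of the history produced by Algorithm~\ref{alg:main}. We then extract a policy from it and prove that this policy is perfect. The section ends with the lower bound. The first two lemmas hold whether or not the calls to $\Stage$ are accurate.

\begin{lemma}\label{lemma:basic}
Algorithm~\ref{alg:main} has the following properties.
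\begin{enumerate}
\item For all $k$, the entries of $w_k$ are multiples of $\delta$, and $0\le w_k\le v_k\le1$. For $k\ge1$, the map $\pi_k$ was returned by a call whose argument equals $w_{k-1}$.
\item If $k$ is a rest round, then $\|v_k-v_{k-1}\|_\infty\le\delta$.
\item The algorithm stops after at most $J=6N^2S^2M$ phases.
\end{enumerate}
\end{lemma}
\begin{proof}
The value update preserves $[0,1]$. Drop and rest rounds enforce $w_k\le\fl{v_k}$. In any other round the drop test has failed, so $w_k=w_{k-1}\le v_k$. The threat levels change only in the last round of a phase. This proves the first claim.

A rest round $k$ completes $L$ applications of the same affine map. Hence $v_k^i-v_{k-1}^i=(\gamma\hat P)^{L-1}(v^i_{k-L+1}-v^i_{k-L})$, whose norm is at most $\gamma^{L-1}\le e^{-(L-1)/H}\le\delta$.

For the third claim, consider the integer $M\sum_{i,s}w_k^i(s)\in[0,NSM]$. A drop round decreases it by at least $1$, a rest round increases it by at most $NS$, and other rounds leave it unchanged. There are at most $R=NSM+1$ rest rounds, and thus at most $NSM+NSR$ drop rounds. Every phase ends with a round of one of these two kinds. The number of phases is therefore at most $(NS+2)R\le6N^2S^2M$.
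\end{proof}

Let $K\le JL$ be the last round. The next lemma is the central step. It finds a final segment of the history that begins at a rest round and attains, up to $\delta$, every threat level used within it.

\begin{lemma}\label{lemma:closure}
There are a rest round $\kappa$ and rounds $\tau(i,s)\in\{\kappa,\dots,K\}$, one for each agent and state, such that
\begin{equation}\label{eqn:closure}
v^i_{\tau(i,s)}(s)\le w^i_{k-1}(s)+\delta\qquad\text{for all } i\in[N],\ s\in\mc S,\ k\in\{\kappa,\dots,K\}.
\end{equation}
They can be found in $O(NSK)$ operations.
\end{lemma}
\begin{proof}
For $0\le k\le K$, define the suffix minimum $u_k=\min\{w_k,w_{k+1},\dots,w_K\}$. Each of its $NS$ coordinates is nondecreasing in $k$ and takes values in $\{0,\delta,\dots,1\}$. Thus $u_k\ne u_{k-1}$ for at most $NSM$ rounds $k$. Since there are $NSM+1$ rest rounds, one of them, $\kappa$, satisfies $u_\kappa=u_{\kappa-1}$. Call this vector $u$.

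Fix $(i,s)$, and let $\tau=\tau(i,s)$ be the first round in $\{\kappa,\dots,K\}$ with $w^i_\tau(s)=u^i(s)$. It exists because $u=u_\kappa$. We claim that $w^i_\tau(s)=\fl{v^i_\tau(s)}$.

If $\tau>\kappa$, then $w^i_\tau(s)<w^i_{\tau-1}(s)$. A threat level can decrease only by being set to the rounded value, so the claim holds. If $\tau=\kappa$, then $u=u_{\kappa-1}$ gives $w^i_\kappa(s)\le w^i_{\kappa-1}(s)<w^i_{\kappa-1}(s)+\delta$. The minimum in the rest round is therefore attained by its second argument, and the claim holds again.

It follows that $v^i_\tau(s)<u^i(s)+\delta$. Finally, $u=u_{\kappa-1}\le w_{k-1}$ for every $k\in\{\kappa,\dots,K\}$. The suffix minima, $\kappa$ and $\tau$ are obtained by scanning the history.
\end{proof}

The output policy $\bar\sigma$ is given in Algorithm~\ref{alg:policy}. Its memory is a pointer into the segment $\{\kappa,\dots,K\}$. While everyone obeys, the pointer moves backward until it reaches $\kappa$, where it stays. After a deviation, it jumps to the round that punishes the deviator in the new state. Every history determines the pointer, so $\bar\sigma$ is defined at every history.

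\begin{algorithm}[htb]
\textbf{Input:} The maps $\pi_\kappa,\dots,\pi_K$ and the rounds $\tau(i,s)$ from Lemma~\ref{lemma:closure}\;
$k\gets K$\;
\For{step $t\gets1,2,\dots$}{
  Recommend $a_t\sim\pi_k(s_t)$, and observe the played action $b_t$ and the state $s_{t+1}$\;
  \eIf{$b_t=a_t$}{$k\gets\max\{k-1,\kappa\}$\;}
  {$k\gets\tau(i,s_{t+1})$, where $i$ is the smallest index with $b_t^i\ne a_t^i$\;}
}
\caption{The Closed Replay Policy $\bar\sigma$}\label{alg:policy}
\end{algorithm}

\begin{remark}
The certified policies of \citet{bai} and \citet{mao} also move a pointer backward through the history, but only until the episode ends. Here the pointer can also stay in place or jump forward, and it is public. The rounds $\tau(i,s)$ need not give the worst equilibrium payoffs. They only have to be harsh enough for the segment that contains them.
\end{remark}

\begin{theorem}\label{thm:main}
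Algorithm~\ref{alg:main} makes $O(N^2S^2H/\epsilon)$ calls to $\Stage$, and $\bar\sigma$ has $\widetilde O(N^2S^2H^2/\epsilon)$ memory states. If all calls are accurate, then $\bar\sigma$ is an $\epsilon$-perfect CE or CCE, according to the sets $\Phi^i$ used in Definition~\ref{def:stage}. If, in addition, every $\pi_k(s)$ is an exact CE of its one-shot game, then $\bar\sigma$ is a conditional $\epsilon$-perfect CE.
\end{theorem}
\begin{proof}
The two counts follow from Lemma~\ref{lemma:basic}. Fix an agent $i$, and drop the superscript $i$ from $v$, $w$ and $Q$. Throughout, $k\in\{\kappa,\dots,K\}$. Write $k^-=\max\{k-1,\kappa\}$, and let $z(s)=v_{\tau(i,s)}(s)$. By Lemmas~\ref{lemma:basic} and~\ref{lemma:closure},
\begin{equation}\label{eqn:facts}
\|v_{k^-}-v_{k-1}\|_\infty\le\delta,\qquad w_{k-1}\le v_{k-1},\qquad z\le w_{k-1}+\delta .
\end{equation}
The first bound is trivial for $k>\kappa$, and holds for $k=\kappa$ because $\kappa$ is a rest round. By \eqref{eqn:accurate},
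\begin{equation}\label{eqn:backup}
\big|v_k(s)-\ee_{a\sim\pi_k(s)}Q[v_{k-1}](s,a)\big|\le\delta .
\end{equation}

We first bound the value of obeying from below. This value depends on the history only through the pointer $k$ and the state $s$, and we denote it by $V_k(s)$. It satisfies $V_k(s)=\ee_{a\sim\pi_k(s)}Q[V_{k^-}](s,a)$. Let $\Delta_1=\max_{k,s}(v_k(s)-V_k(s))$. By \eqref{eqn:facts} and \eqref{eqn:backup},
\[
V_k(s)\ge\ee_{a\sim\pi_k(s)}Q[v_{k^-}](s,a)-\gamma\Delta_1\ge v_k(s)-2\delta-\gamma\Delta_1 .
\]
Hence $\Delta_1\le2\delta+\gamma\Delta_1$, that is, $\Delta_1\le2H\delta$.

We next bound the value of deviating from above. When the others obey, agent $i$ faces a finite discounted Markov decision process with states $(k,s)$ and actions $\phi\in\Phi^i$. Its optimal value $W_k(s)$ bounds the value of every history-dependent deviation. For a joint recommendation $a$ and an action $b\in\mc A^i$, define
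\[
U(a,b)=\begin{cases}Q[v_{k^-}](s,a)&\text{if } b=a^i,\\ Q[z](s,(b,a^{-i}))&\text{if } b\ne a^i.\end{cases}
\]
This is the one-step lookahead of this decision process at $(k,s)$ when the next pair $(k',s')$ is valued at $v_{k'}(s')$. We claim that
\begin{equation}\label{eqn:key}
U(a,b)\le Q[v_{k-1}](s,a)+\Big(Q[w_{k-1}](s,(b,a^{-i}))-Q[w_{k-1}](s,a)\Big)+\delta .
\end{equation}
If $b=a^i$, the bracket vanishes, and the first bound in \eqref{eqn:facts} applies. If $b\ne a^i$, the third bound gives $U(a,b)\le Q[w_{k-1}](s,(b,a^{-i}))+\delta$, and the second gives $Q[v_{k-1}](s,a)-Q[w_{k-1}](s,a)\ge0$. This proves \eqref{eqn:key}.

Now set $b=\phi(a^i)$ and average over $a\sim\pi_k(s)$. The first term of \eqref{eqn:key} contributes at most $v_k(s)+\delta$ by \eqref{eqn:backup}. The bracket contributes at most $\delta$, because $\pi_k$ is a $\delta$-stage equilibrium for $w_{k-1}$. With $\Delta_2=\max_{k,s}(W_k(s)-v_k(s))$, the Bellman equation yields
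\[
W_k(s)\le\max_{\phi\in\Phi^i}\ee_{a\sim\pi_k(s)}U(a,\phi(a^i))+\gamma\Delta_2\le v_k(s)+3\delta+\gamma\Delta_2 .
\]
Hence $\Delta_2\le3H\delta$. Altogether, $W_k(s)-V_k(s)\le5H\delta\le\epsilon$ for every $(k,s)$, and therefore at every history.

Finally, suppose that $\pi_k(s)$ is an exact CE, and condition on a recommendation $a^i$ of positive probability. The bracket in \eqref{eqn:key} then has nonpositive conditional mean for every $b$. Let $X=\ee[Q[v_{k-1}](s,a)\mid a^i]$. Any deviation has conditional value at most $X+\delta+\gamma\Delta_2$, while obeying has conditional value at least $X-\delta-\gamma\Delta_1$. Since $\gamma H=H-1$, the difference is at most $2\delta+5(H-1)\delta\le\epsilon$.
\end{proof}

To obtain running times, we must implement $\Stage$. We say that a representation of Markov games has \emph{efficient expectations} if two conditions hold. First, $N$, $S$, $A$ and the bit length of a given common denominator of $\gamma$, the rewards and the transition probabilities are polynomial in the input length. Second, the expectations of $r^i(s,a)$ and $P(s'\mid s,a)$ under any rational product distribution over $a$ can be computed in polynomial time. This covers explicit games, as well as games with polymatrix, graphical or anonymous rewards and transitions.

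\begin{corollary}\label{cor:fptas} (Computation).
For any representation with efficient expectations, a conditional $\epsilon$-perfect CE can be computed deterministically in time polynomial in the input length, $H$ and $1/\epsilon$.
\end{corollary}
\begin{proof}
We use the following theorem of \citet{jlb}, which builds on \citet{pr}. If a one-shot game has polynomially many players and actions, and its expected payoffs under product distributions are computable in polynomial time, then an exact CE of polynomial support can be computed in polynomial time. This applies to the game with payoffs $Q^i[w^i](s,\cdot)$. From the resulting $\pi$ we compute the induced rewards and transition matrix exactly, so every call is accurate.

The entries of $w$ have $O(\log M)$ bits. The output of every call thus has length bounded by one fixed polynomial. Each round multiplies the common denominator of the values by an integer of polynomial length, and there are polynomially many rounds. All numbers therefore have polynomial length, and Theorem~\ref{thm:main} completes the proof.
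\end{proof}

A game is \emph{turn-based} if only one agent has a choice at each state.

\begin{corollary}\label{cor:turn} (Turn-based games).
In a turn-based game, a subgame-perfect $\epsilon$-Nash equilibrium in pure strategies, with $\widetilde O(N^2S^2H^2/\epsilon)$ memory states, can be computed in $\widetilde O(N^2S^4H(A+NH)/\epsilon)$ arithmetic operations.
\end{corollary}
\begin{proof}
At a state $s$ controlled by agent $i$, let $\pi(s)$ be an action maximizing $Q^i[w^i](s,\cdot)$. This is an exact stage equilibrium. A call costs $O(S^2A+NS)$ operations, and a round costs $O(NS^2)$. The recommendations of $\bar\sigma$ are now deterministic functions of the past states and actions. Each agent can compute them without a mediator, so $\bar\sigma$ is a profile of pure strategies.
\end{proof}

Exact expectations are not needed if we allow randomization. A \emph{simulator call} places the game in a chosen state and lets the agents act. It then reveals the next state to everyone, and each agent's reward to that agent. Let $B=A$ for CCE and $B=A^2$ for CE. The following result is proved in Section~\ref{sec:bandit}.

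\begin{corollary}\label{cor:learn} (Learning).
For any $p\in(0,1)$, the agents can find an $\epsilon$-perfect CE or CCE with probability at least $1-p$ using $\widetilde O(N^2S^3(B+S)H^3/\epsilon^3)$ simulator calls and polynomially many operations on real numbers. While learning, each agent uses only the states, its own actions and rewards, a common random seed, and the logical OR of one bit per agent in each round. One further OR for each rest round determines $\kappa$.
\end{corollary}

In particular, the running time is polynomial in $N$ for every succinct game whose rewards can be evaluated, and whose transitions can be sampled, efficiently.

Finally, we ask whether a simpler kind of policy would do. Allow a public signal with countable range to be drawn at the start of each step and recorded in the history. Its law may depend on the states so far and on the earlier signals. Call a policy \emph{unresponsive} if the distribution of its recommendation depends only on the states and signals so far. There is no limit on its memory. A \emph{query} specifies a state and a joint action, and reveals all rewards and transition probabilities there.

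\begin{theorem}\label{thm:lower}
For each integer $d\ge1$, there is a family of games with three states, $\gamma=1/2$, $N=1024d^4$ and $A=96d+1$ with the following property. Any algorithm that, on every game in the family, outputs an unresponsive $N^{-3}$-perfect CCE with probability at least $1/2$ must make at least $2^d-1$ queries in the worst case.
\end{theorem}

The proof uses quadratic imitation payoffs, as in \citet{babichenko}, and a chain of hidden random vectors in the manner of \citet{nemirovski}. We arrange the vectors along dyadic intervals so that averaging over signals cannot undo progress along the chain.

\begin{proof}
\emph{A hidden counter.} Let $Z=2^d-1$, $m=512d^3$, $D=dm$ and $\eta=1/(48d)$. Draw $c_1,\dots,c_Z$ independently and uniformly from $\{-1,1\}^m$. For $q\in[Z]$, let $2^{\nu(q)}$ be the largest power of $2$ dividing $q$, and let $I_q=\{q,\dots,q+2^{\nu(q)}-1\}$. Intervals with the same value of $\nu$ are disjoint. The map $q\mapsto q+2^{\nu(q)}$ strictly increases $\nu$. Hence, for each $q_0\in[Z]$, the set $\{q_0,\dots,Z\}$ is a union of at most $d$ intervals $I_q$ with $q\ge q_0$.

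Split each $x\in[-1,1]^D$ into blocks $x^{(0)},\dots,x^{(d-1)}$ of length $m$, and let $\lambda_q(x)=\langle x^{(\nu(q))},c_q\rangle/m$. For $n\in[Z]$, let $E(n)$ have $c_q$ in block $\nu(q)$ for every $q$ with $n\in I_q$, and zeros in the remaining blocks. Note that $E(n)$ depends only on $c_1,\dots,c_n$. Define
\[
g(x)=\max\big(\{0\}\cup\{q\in[Z]:\lambda_q(x)\ge1/(8d)\}\big),\qquad F(x)=E(\min\{g(x)+1,Z\}).
\]
If $x$ is independent of $c_q$, Hoeffding's inequality gives
\begin{equation}\label{eqn:hoeffding}
\pp\big(\lambda_q(x)\ge1/(8d)\big)\le e^{-m/(128d^2)}=e^{-4d}.
\end{equation}
In the same way, outside an event of probability at most $4^de^{-4d}\le13^{-d}$, we have $\langle c_q,c_{q'}\rangle/m\ge-1/(8d)$ for all $q\ne q'$. Call such a draw \emph{good}. For a good draw, $\lambda_q(E(n))$ equals $1$ if $n\in I_q$, and is at least $-1/(8d)$ otherwise.

\emph{The game.} The states are $0$, $1$ and an absorbing state with zero rewards. The agents are the pairs $(e,j)\in\{0,1\}\times[D]$, and each has the actions $\{-1,-1+\eta,\dots,1\}$. At state $e$, only the actions $a=(a_j)_{j\in[D]}$ of the agents $(e,j)$ matter. The game moves to state $1-e$ with probability $\frac\eta2(1+\frac1D\sum_ja_j)$, and is absorbed otherwise. The rewards at state $e$ are
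\[
r^{(e,j)}=\frac{\eta}{16D}\big(4-(1+a_j)^2\big),\qquad r^{(1-e,j)}=\frac{1+F_j(a)}2 .
\]

\emph{Every equilibrium reaches the end of the counter.} Fix a good draw and an unresponsive $\epsilon$-perfect CCE with $\epsilon=N^{-3}$. Consider a history ending at a state $e\in\{0,1\}$. Let $a$ be the recommendation to the agents who act there. Let $a'$ be the next such recommendation, given that the next state is $1-e$, and put $y=\ee F(a')$. Let $(1+x_j)/4$ be the expected continuation value of agent $(e,j)$ given that next state, when everyone obeys from then on. Neither $x$ nor $y$ depends on the current recommendation or actions, because the policy is unresponsive. The game survives a further step with probability at most $\eta$, so $y_j\le x_j\le y_j+2\eta$.

If agent $(e,j)$ plays $b$ now and obeys afterward, the part of its value that depends on $b$ is
\[
-\frac{\eta}{32D}(1+b)^2+\frac{\eta}{16D}\,b\,(1+x_j)=-\frac{\eta}{32D}(b-x_j)^2+\text{const}.
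\]
Some action lies within $3\eta$ of $x_j$. The equilibrium condition thus gives $\ee(a_j-x_j)^2\le9\eta^2+32D\epsilon/\eta\le16\eta^2$. Hence $\ee|a_j-y_j|\le6\eta$ for every $j$, and
\begin{equation}\label{eqn:imitate}
\ee|\lambda_q(a)-\lambda_q(y)|\le6\eta\qquad\text{for every } q\in[Z].
\end{equation}

We show by induction on $q_0\in\{0,\dots,Z\}$ that $\pp(g(a)\ge q_0)\ge1/2$ at all such histories. The case $q_0=0$ is trivial. Suppose that the claim holds for $q_0-1$. Applying it at the next step, we have $F(a')=E(n)$ for a random $n$ with $\pp(n\ge q_0)\ge1/2$. Some $q\ge q_0$ therefore satisfies $\pp(n\in I_q)\ge1/(2d)$. For this $q$, we get $\lambda_q(y)\ge1/(2d)-1/(8d)=3/(8d)$. By \eqref{eqn:imitate} and Markov's inequality, $\pp(\lambda_q(a)<1/(8d))\le24d\eta=1/2$. This completes the induction. In particular, the first recommendation at state $0$ satisfies $g(a)=Z$ with probability at least $1/2$.

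\emph{Few queries cannot reach the end.} Suppose that an algorithm makes at most $Z-1$ queries. We may assume that it makes exactly $Z-1$, all at the states $0$ and $1$. Let $\xi_1,\dots,\xi_{Z-1}$ be the queried action vectors, and let $\xi_Z$ be a sample of the first recommendation of its output at state $0$.

Consider a modified run in which the answer to query $t$ is computed with the maximum in $g$ restricted to $q\le t-1$. That answer involves only $c_1,\dots,c_t$. In this run, $\xi_t$ is thus independent of $c_t,\dots,c_Z$. By \eqref{eqn:hoeffding}, with probability at least $1-13^{-d}$ we have $\lambda_q(\xi_t)<1/(8d)$ for all $t\le q\le Z$. On this event the modified and true runs coincide, and $g(\xi_Z)<Z$. On the other hand, success with probability $1/2$ implies $\pp(g(\xi_Z)=Z)\ge\frac12(\frac12-13^{-d})>13^{-d}$ in the true run. This is a contradiction.
\end{proof}

Corollary~\ref{cor:learn} solves the same games with polynomially many queries. Allowing the policy to react to deviations therefore reduces the query complexity from $2^{\Omega(N^{1/4})}$ to a polynomial in $N$.

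\section{Stage Games with Bandit Feedback}\label{sec:bandit}
It remains to prove Corollary~\ref{cor:learn}, for which we implement $\Stage$ with a simulator. Consider a bandit problem with at most $A$ arms. At play $j\in[n]$, the learner chooses a distribution $\theta_j$, and the environment chooses a loss vector $l_j$ with entries in $[0,1]$. Both choices may depend on the past. The learner draws an arm from $\theta_j$ and observes a sample in $[0,1]$ whose conditional mean is the loss of that arm. With the weights $\omega_j=2j/(n(n+1))$, which sum to one, its weighted regret is
\[
\mathrm{Reg}_n(\Phi)=\max_{\phi\in\Phi}\sum_{j=1}^n\omega_j\sum_b\theta_j(b)\big(l_j(b)-l_j(\phi(b))\big).
\]

\begin{lemma}\label{lemma:bandit} (\citealp{mao,vlearning}).
There are an absolute constant $C$ and efficient learners such that, for any $n$ and any $p_0\in(0,1)$, with probability at least $1-p_0$,
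\[
\mathrm{Reg}_n(\Phi)\le C\sqrt{B/n}\,\log(2An/p_0).
\]
Here $B=A$ if $\Phi$ consists of the constant maps and the identity, and $B=A^2$ if $\Phi$ consists of all maps.
\end{lemma}

The $\omega_j$ are the V-learning weights for horizon one. The first case is Theorem~2 of \citet{mao} for stabilized online mirror descent, applied with these weights. The second is the weighted swap regret bound of \citet{vlearning}. Algorithm~\ref{alg:stage} runs these learners at each state and then evaluates the resulting mixture.

\begin{algorithm}[htb]
\For{each state $s\in\mc S$}{
  Each agent starts a new copy of the learner of Lemma~\ref{lemma:bandit}\;
  \For{$j\gets1$ \KwTo $n$}{
    Each agent $i$ independently plays $a^i\sim\theta_j^i$ at $s$, and observes $r^i$ and $s'$\;
    Each agent $i$ gives its learner the loss $1-(1-\gamma)r^i-\gamma w^i(s')$\;}
  $\pi(s)\gets\sum_{j=1}^n\omega_j\,(\theta_j^1\times\dots\times\theta_j^N)$\;
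  Play $\pi(s)$ at $s$ independently $n'$ times, drawing the index $j$ with the common seed\;
  Let $\hat r^i(s)$ be agent $i$'s average reward in these $n'$ plays, and $\hat P(\cdot\mid s)$ the empirical law of the next state\;
}
\caption{$\Stage(w)$ with Bandit Feedback}\label{alg:stage}
\end{algorithm}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
By Lemma~\ref{lemma:basic}, there are at most $J$ calls on every run. Set $p_0=p/(2NSJ)$, and let $n$ be the smallest integer for which the bound in Lemma~\ref{lemma:bandit} is at most $\delta$. Then $n=\widetilde O(BM^2)$. Let
\[
n'=\Big\lceil\tfrac12M^2\log\big(2SJ(2N+2^S)/p\big)\Big\rceil=\widetilde O(SM^2).
\]
Fix a call and a state $s$, and condition on everything that happened earlier, so that $w$ is fixed. At play $j$, the mean loss of agent $i$ for action $b$ is $1-\ee_{a^{-i}\sim\theta_j^{-i}}Q^i[w^i](s,(b,a^{-i}))$. Its weighted regret is therefore exactly the maximum over $\phi\in\Phi^i$ of the left side in Definition~\ref{def:stage}. By Lemma~\ref{lemma:bandit} and a union bound over agents, states and calls, all calls return $\delta$-stage equilibria with probability at least $1-p/2$.

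Next condition on $\pi(s)$, and let $r_\pi^i(s)$ and $P_\pi(\cdot\mid s)$ be the mean reward and the transition law that it induces. For every $f:\mc S\to[0,1]$, the left side of \eqref{eqn:accurate} is at most
\[
(1-\gamma)\,|\hat r^i(s)-r^i_\pi(s)|+\gamma\max_{\mc X\subseteq\mc S}\big(\hat P(\mc X\mid s)-P_\pi(\mc X\mid s)\big).
\]
By Hoeffding's inequality, this exceeds $\delta$ for some $i$ with probability at most $(2N+2^S)e^{-2n'\delta^2}\le p/(2SJ)$. A second union bound shows that all calls are accurate with probability at least $1-p$. Theorem~\ref{thm:main} then applies. The number of simulator calls is at most $JS(n+n')=\widetilde O(N^2S^3(B+S)H^3/\epsilon^3)$.

Finally, we check what each agent must know. Agent $i$ computes $\hat r^i$, $\hat P$, $v^i$ and $w^i$ from the states and its own rewards, provided that it is told which rounds are drop rounds. This is one OR per round. At the end, each agent indicates for every rest round $k$ whether its suffix minimum $u_k^i$ differs from $u_{k-1}^i$. The first rest round at which the OR is zero serves as $\kappa$, and agent $i$ then finds $\tau(i,\cdot)$ by itself. To execute $\bar\sigma$, the agents hand their strategies and these indices to the mediator, who draws the recommendations with private randomness.
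\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that an approximate subgame-perfect correlated equilibrium of a discounted Markov game can be computed, and learned from a simulator, at a cost polynomial in the number of agents. The equilibrium replays a segment of the algorithm's history, and stabilizing the threat levels ensures that this segment contains its own punishments.

Several questions remain. Our running time is polynomial in $1/\epsilon$, and we do not know whether it can be made polynomial in $\log(1/\epsilon)$. We do not claim that the $\epsilon^{-3}$ sample complexity is optimal. Our policy also requires the mediator to observe the actions played. Theorem~\ref{thm:lower} rules out unresponsive policies, but it does not cover a mediator that remembers its own recommendations without seeing the actions.

\end{document}
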